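# Tight Bounds for Multi-Product Pricing with Production Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Aggarwal, Feder, Motwani, and Zhu gave a PTAS for revenue-maximizing prices under a price ladder, and asked about profit when products have costs. We determine how well profit can be approximated. Suppose that each product costs at most a fixed fraction $\theta<1$ of every positive budget for it or for a product above it on the ladder. The approximation threshold for Rank-Buying is then exactly $1/(1-\theta)$ unless $P=NP$, so ignoring the costs is optimal in the worst case. If the costs are ordered like the prices, the threshold is exactly $1+\ln\frac1{1-\theta}$.

For Max-Buying without a ladder, under the analogous cost bound, the threshold is $\ln\frac1{1-\theta}\pm O(1)$ unless $P=NP$. For small $\theta$ it is $\frac e{e-1}+\Theta(\theta^2)$, where the lower bound assumes the Unique Games Conjecture.

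## 1 Introduction

A company that sets prices from consumer data usually cares about profit rather than revenue. The difference matters when products are substitutes. If a discount moves a consumer to a more expensive product, revenue rises, but profit may fall because that product has a thinner margin. We study how much harder this makes pricing in the non-parametric model of Rusmevichientong, Van Roy, and Glynn [13], as formulated by Aggarwal, Feder, Motwani, and Zhu [1].

There are $n$ products in unlimited supply and $m$ consumers. Product $i$ has a unit cost $c_i\ge0$, and consumer $j$ has a budget $b_{ij}\ge0$ for it. She *wants* the product if $b_{ij}>0$. The company chooses prices $P_i\in(0,\infty]$. Each consumer buys one product with $P_i\le b_{ij}$ if there is one, which yields profit $P_i-c_i$. We write $OPT$ for the supremum of the total profit.

Under *Rank-Buying*, a consumer takes her favorite affordable product. As in [1], a preferred product never has a smaller budget. Under *Max-Buying*, she takes the most expensive affordable product. A *Price-Ladder (PL)* requires $P_1\ge\dots\ge P_n$, and Max-Buying ties then go to the earlier product. Our *No-Price-Ladder (NPL)* results hold for every tie-breaking rule.

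For revenue, Aggarwal et al. give a PTAS for Rank/Max-Buying with a ladder [1, Theorem 1] and an $\frac e{e-1}$-approximation for Max-Buying without one [1, Theorem 3]. They leave profit maximization for Rank-Buying with a ladder as an open problem.

To measure the size of the costs, let the *floor* $f_i$ be the smallest positive budget for product $i$. Under a ladder, take the smallest positive budget for any of the products $1,\dots,i$. If there is no such budget, $f_i=\infty$. We consider the following conditions.

1. The costs are *$\theta$-bounded* if $c_i\le\theta f_i$ for all $i$. Throughout, $\theta\in(0,1)$ is a rational constant and $\rho=1/(1-\theta)$.

2. Under a ladder, the costs are *ordered* if $c_1\ge\dots\ge c_n$.

3. More generally, let $\hat c_i=\max_{i'\ge i}c_{i'}$. The costs have *disorder at most $\kappa$* if $f_i-c_i\le\kappa(f_i-\hat c_i)$ whenever $f_i<\infty$. Ordered costs have disorder at most $1$, and all $\theta$-bounded costs have disorder at most $\rho$.

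The table lists our results. Here $\varepsilon>0$ is any constant and $H_m$ is the $m$th harmonic number. Lower bounds assume $P\ne NP$, except for the one that uses the Unique Games Conjecture (UGC) [8].

| Model | Costs | Upper [Lower] Bounds |
|---|---|---|
| PL & Rank/Max-Buying | $\theta$-bounded | $\rho+\varepsilon$ $\;[\rho-\varepsilon]$ |
| PL & Rank/Max-Buying | $\theta$-bounded, ordered | $1+\ln\rho+\varepsilon$ $\;[1+\ln\rho-\varepsilon]$ |
| PL & Rank/Max-Buying | $\theta$-bounded, disorder at most $\kappa\in[1,\rho]$ | $\kappa(1+\ln\frac\rho\kappa)+\varepsilon$ $\;[\kappa(1+\ln\frac\rho\kappa)-\varepsilon]$ |
| NPL & Max-Buying | $\theta$-bounded, $\theta\le\frac1{100}$ | $\frac e{e-1}+O(\theta^2)$ $\;[\frac e{e-1}+\Omega(\theta^2)$, UGC$]$ |
| NPL & Max-Buying | $\theta$-bounded | $\ln\rho+5$ $\;[\ln\rho-3]$ |
| Either model | ordered (PL), arbitrary (NPL) | $H_m$ $\;[(1-\varepsilon)\ln m]$ |
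| PL & Rank/Max-Buying | $c_i<f_i$ | $m$ $\;[m^{1-\varepsilon}]$ |

The first three rows answer the open problem. In particular, there is no PTAS for any $\theta>0$. These lower bounds hold even when all positive budgets lie in $[1,1+\varepsilon]$. By contrast, if each consumer has one budget for all the products she wants, the ladder problem is solvable exactly for arbitrary costs.

Aggarwal et al. also remark that their $\frac e{e-1}$-approximation extends to profit. That argument applies if consumers choose the affordable product most profitable to the company. If they choose the most expensive one, as Max-Buying prescribes, Theorem 5 rules out the extension unless $P=NP$. Under the UGC, Theorem 6 rules it out however small the costs are.

The earlier lower bounds that we know of in these models concern revenue. Briest and Krysta [5] proved strong NP-hardness for Max-Buying with a ladder and polylogarithmic inapproximability for Min-Buying. Chalermsook et al. [6] raised the latter to $\log^{1-\varepsilon}m$. Both inapproximability results use assumptions stronger than $P\neq NP$.

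The closest work is on assortment optimization, where prices are fixed and the seller chooses which products to offer. If $\rho$ denotes the ratio of the extreme prices, Berbeglia and Joret [4] prove a $(1+\ln\rho)$-approximation, and Aouad et al. [2] prove hardness of order $\log^{1-\varepsilon}\rho$. We use the threshold argument of [4]. We also use the idea, found in [2, 5], of diverting valuable consumers to unprofitable products. Under a ladder, offering one product can force the company to offer another. This has no counterpart in the assortment problem, and it raises the threshold from $1+\ln\rho$ to $\rho$.

Section 2 treats the Price-Ladder model and Section 3 the No-Price-Ladder model. Section 4 gives the bounds in terms of $m$, and Section 5 lists open problems. Appendix A contains the exact algorithm.

## 2 Rank/Max-Buying with Price-Ladder

We start with two simplifications. The first is Lemma 1 of [1].

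**Lemma 1** *A Rank-Buying instance with a ladder can be transformed, by setting some budgets to zero, into one with the same purchases in which every consumer buys her first affordable product. Also, replacing each $P_i$ by $\max(P_i,f_i)$ preserves the ladder and all purchases.*

**Proof:** Suppose that $i'<i$ and $j$ prefers $i$ to $i'$. Then $b_{ij}\ge b_{i'j}$ and $P_i\le P_{i'}$, so she never buys $i'$. Set all such budgets $b_{i'j}$ to zero. She ranks the products she still wants in ladder order.

For the second claim, the floors are non-increasing, and every positive budget for $i$ is at least $f_i$. Hence each consumer can afford the same products as before. $\square$

Zeroing budgets can only raise floors, so it preserves our conditions on the costs. We therefore assume in this section that consumers buy their first affordable product.

### 2.1 An Algorithm for Bounded Costs

One approach is to run the revenue PTAS and raise its prices to the floors. At least a $1-\theta$ fraction of every payment is then profit, which gives a $(\rho+\varepsilon)$-approximation. When the disorder is smaller than $\rho$, we can do better.

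**Theorem 1** *Fix $1\le\kappa\le\rho$ and $\varepsilon>0$. For $\theta$-bounded costs of disorder at most $\kappa$, profit in Rank/Max-Buying with Price-Ladder can be approximated in polynomial time within $\kappa(1+\ln\frac\rho\kappa)+\varepsilon$.*

**Proof:** Let $I'$ be the Max-Buying ladder instance with no costs and with budgets $\max(b_{ij}-\hat c_i,0)$. Let $R$ be its optimal revenue. Run the PTAS on $I'$ to obtain prices $Q_i$, and output $Q_i+\hat c_i$. These prices obey the ladder and lead to the same purchases, and each sale of $i$ earns at least $Q_i$. It remains to show that $OPT\le\kappa(1+\ln\frac\rho\kappa)R$.

Take any ladder prices $P$. By Lemma 1 we may assume $P_i\ge f_i$. Since floors are non-increasing, $\hat c_i\le\theta f_i$. For a consumer $j$ who buys $i$, put $p_j=P_i$ and $\mu_j=(P_i-\hat c_i)/P_i$. Then $\mu_j\ge1/\rho$, and the profit from $j$ is at most
$$\min\{P_i,\ \kappa(P_i-\hat c_i)\}=\kappa p_j\min\{1/\kappa,\ \mu_j\}.$$

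Let $T(\lambda)=\sum_{j:\mu_j\ge\lambda}p_j$, and consider the prices $\lambda P_i$ in $I'$. A consumer with $\mu_j\ge\lambda$ can afford her original product, so she pays at least $\lambda p_j$. Thus $T(\lambda)\le R/\lambda$. For $\lambda\le1/\rho$ we have $T(\lambda)=T(1/\rho)\le\rho R$. The profit of $P$ is therefore at most
$$\kappa\int_0^{1/\kappa}T(\lambda)\,d\lambda\le\kappa\Big(R+R\ln\frac\rho\kappa\Big).\qquad\square$$

### 2.2 Negative Result for Bounded Costs

**Theorem 2** *Fix rational $1\le\kappa\le\rho$ and $\varepsilon>0$. For $\theta$-bounded costs of disorder at most $\kappa$, profit in Rank/Max-Buying with Price-Ladder is NP-hard to approximate within $\kappa(1+\ln\frac\rho\kappa)-\varepsilon$. This holds even if all positive budgets lie in $[1,1+\varepsilon]$. For $\kappa=1$ the hard instances have ordered costs. For $\kappa=\rho$ they use only the costs $0$ and $\theta$.*

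We reduce from Label Cover. An instance consists of a bipartite multigraph $(U,V,E)$, label sets $\Sigma_u$ for $u\in U$, a label set $\Gamma$ for $V$, and a map $\pi_e:\Sigma_u\to\Gamma$ for each edge $e=(u,v)$. A labeling satisfies $e$ if $\pi_e$ sends the label of $u$ to the label of $v$. The size $\nu$ bounds the cardinalities of all these sets, and we assume that it is large.

**Fact 1 (Dinur and Steurer [7, Corollary 1.4], building on [10])** *It is NP-hard to distinguish Yes instances, where some labeling satisfies all edges, from No instances, where every labeling satisfies at most a fraction $\delta=(\log\nu)^{-3}$.*

If the constraints are given as partial maps, we first delete from $\Sigma_u$ every label on which a map at $u$ is undefined.

**Parameters.** Fix $\varepsilon\le1/5$ with $1/\varepsilon$ an integer. A *profile* is a sequence of positive integers $w_1,\dots,w_L$, with $L=O(\log\nu)$ and with sum polynomial in $\nu$. Put
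$$W_\ell=w_\ell+\dots+w_L,\qquad S=\sum_{\ell=1}^L\frac{w_\ell}{W_\ell}.$$
Let $t=|\Gamma|$ and $k=Lt$. Choose a prime $p$ between $k|E|/\varepsilon$ and $2k|E|/\varepsilon$, and set $\beta=|E|/p$. Then $\varepsilon/2\le k\beta\le\varepsilon$.

**A set system.** We use the Min-Rep view of Label Cover [9]. Let $\Omega=\{(u,\sigma):u\in U,\ \sigma\in\Sigma_u\}$. For $e=(u,v)$ and $\tau\in\Gamma$, define
$$G_e=\{u\}\times\Sigma_u,\qquad D_{e,\tau}=\{(u',\sigma):\pi_{e'}(\sigma)=\tau\text{ for some edge }e'=(u',v)\}.$$
Pad the list of the $|E|t$ sets $D_{e,\tau}$ with empty sets to obtain $D_0,\dots,D_{p-1}$. For $Y\subseteq\Omega$, let $g(Y)$ be the fraction of edges $e$ for which $Y$ meets $G_e$. Let $d(Y)$ be the fraction of indices $z$ for which $Y$ meets $D_z$.

**Lemma 2** *In a Yes instance, some $Y$ has $g(Y)=1$ and $d(Y)=\beta$. In a No instance, every $Y$ has $g(Y)^2\le\delta\,d(Y)/\beta$.*

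**Proof:** In a Yes instance, let $Y$ consist of the pairs $(u,\sigma)$ used by a satisfying labeling. It meets every $G_e$, and for each $e$ it meets exactly one $D_{e,\tau}$.

Now take any $Y$ in a No instance. The set $\Lambda_v=\{\tau:Y\cap D_{e,\tau}\ne\emptyset\}$ depends only on the endpoint $v$ of $e$. For a uniformly random edge, $\mathbb E|\Lambda_v|=d(Y)/\beta$.

Call $e$ *covered* if $Y$ meets $G_e$. Give each $u$ a label $\sigma$ with $(u,\sigma)\in Y$, if there is one. Give each $v$ a uniformly random label from $\Lambda_v$, if that set is nonempty. A covered edge is satisfied with probability $1/|\Lambda_v|$. By Cauchy–Schwarz,
$$g(Y)^2\le\mathbb E\Big[\frac{\mathbf 1[e\text{ covered}]}{|\Lambda_v|}\Big]\cdot\mathbb E|\Lambda_v|\le\delta\,\frac{d(Y)}\beta,$$
where uncovered edges contribute zero to the first expectation. $\square$

**Items and consumers.** An *item* is a pair $(h,\omega)$ with $h\in\{1,\dots,k\}$ and $\omega\in\Omega$. Its *level* is $h$ and its *tier* is $\ell(h)=\lceil h/t\rceil$. Number the items $1,\dots,K$ in order of level.

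A *seed* is a map $z(h)=z_0+z_1h\bmod p$, with $z_0,z_1\in\mathbb Z_p$. Since $k<p$, the values $z(1),\dots,z(k)$ of a random seed are uniform and pairwise independent.

For every level $h$, edge $e$, and seed $z$, create $w_{\ell(h)}$ identical consumers.

- Their *good* items are $\{h\}\times G_e$.
- Their *bad* items are $\bigcup_{h'<h}\{h'\}\times D_{z(h')}$.

With $N=t|E|p^2$, there are $m=NW_1$ consumers.

Let $X$ be a set of items. A consumer is *blocked* if $X$ contains one of her bad items. She is *served* if she is not blocked and $X$ contains one of her good items. In either case her *rate* is $1/W_\ell$, where $\ell$ is the lowest tier in which $X$ contains one of her items. Let $\mathrm{Blk}(X)$ and $\mathrm{Srv}(X)$ be the total rates of the blocked and the served consumers.

**Lemma 3** *Every $X$ has $\mathrm{Blk}(X)\le N$. In a Yes instance, some $X$ has $\mathrm{Srv}(X)\ge(1-\varepsilon)SN$. In a No instance, every $X$ has $\mathrm{Srv}(X)\le2L\sqrt{\delta/\varepsilon}\,N=o(N)$.*

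**Proof:** Let $X_h\subseteq\Omega$ be the part of $X$ in level $h$. Fix $e$ and $z$, and let $h^*$ be the first level at which $X_{h^*}$ meets $D_{z(h^*)}$, if there is one. The blocked consumers with this edge and seed are those of level above $h^*$. There are at most $tW_{\ell(h^*)}$ of them, each of rate $1/W_{\ell(h^*)}$. Summing over $e$ and $z$ gives $\mathrm{Blk}(X)\le N$.

Write $g_h=g(X_h)$ and $d_h=d(X_h)$. Let $s_h$ be the probability over the seed that $X_{h'}$ misses $D_{z(h')}$ for all $h'<h$. Then
$$\mathrm{Srv}(X)=\frac Nt\sum_{h=1}^k\frac{w_{\ell(h)}}{W_{\ell(h)}}\,g_hs_h.\tag{1}$$
In a Yes instance, use the set from Lemma 2 in every level. Then $g_h=1$ and $s_h\ge1-k\beta\ge1-\varepsilon$, which proves the second claim.

In a No instance, let $M_h=\sum_{h'<h}d_{h'}$. Let $Z$ count the levels $h'<h$ at which $X_{h'}$ meets $D_{z(h')}$. By pairwise independence, $\mathbb EZ=M_h$ and $\mathbb EZ^2\le M_h+M_h^2$. The second moment inequality gives $s_h\le1/(1+M_h)$.

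Since $1+M_{h+1}\le2(1+M_h)$, we have
$$\sum_h\frac{d_h}{(1+M_h)^2}\le2\sum_h\Big(\frac1{1+M_h}-\frac1{1+M_{h+1}}\Big)\le2.$$
Lemma 2 and Cauchy–Schwarz now give
$$\sum_hg_hs_h\le\sqrt{\frac\delta\beta}\sum_h\frac{\sqrt{d_h}}{1+M_h}\le\sqrt{\frac{2k\delta}\beta}\le2k\sqrt{\frac\delta\varepsilon}.$$
Substitute this into (1), using $w_\ell\le W_\ell$ and $k=Lt$. $\square$

We next represent each item by two adjacent products. The ladder will force the less profitable one onto the market whenever the more profitable one is sold.

**Lemma 4** *Fix a rational $\kappa\ge1$. Given a profile, we can construct in polynomial time a ladder instance with disorder at most $\kappa$, positive budgets in $[1,1+\varepsilon]$, and costs at most $1-W_L/(\kappa W_1)$. Its optimal profits in the Yes and No cases are separated by a factor of at least $\kappa S(1-\varepsilon)/(1+\varepsilon)^2$.*

**Proof:** Let $r=W_L/\kappa$ and $r_\ell=r/W_\ell$, so that $r_1\le\dots\le r_L=1/\kappa$. Put $\eta=\varepsilon r_1/K$ and $B_x=1+(K-x)\eta$. For $x=1,\dots,K$ in turn, with $\ell$ the tier of $x$, append two products to the ladder:

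- a *target* of cost $1-\kappa r_\ell$;
- then a *decoy* of cost $1-r_\ell$.

A consumer has budget $B_x$ for the target of each of her good items $x$, and budget $B_x$ for the decoy of each of her bad items $x$. Her other budgets are zero. Her positive budgets strictly decrease along the ladder, so she buys her first affordable product under either buying rule.

Both products of a tier-$\ell$ item have $\hat c_i=1-r_\ell$ and $f_i\ge1$. Hence $f_i-c_i\le f_i-1+\kappa r_\ell\le\kappa(f_i-\hat c_i)$. The largest cost is $1-r_1$, as claimed.

In the Yes case, take $X$ from Lemma 3. Price both products of $x$ at $B_x$ if $x\in X$, and at $B_x+\eta/2$ otherwise. This obeys the ladder, no sale loses money, and every served consumer buys a target. The profit is at least $\kappa r\,\mathrm{Srv}(X)\ge(1-\varepsilon)\kappa SrN$.

In the No case, take any ladder prices. Let $X$ be the set of items $x$ whose decoy is priced at most $B_x$. If the target of $x$ is sold, the ladder forces $x\in X$. So every buyer is blocked or served.

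A blocked consumer buys the decoy of her first bad item in $X$. As $B_x\le1+\varepsilon r_1$, she yields at most $(1+\varepsilon)r$ times her rate. A served consumer yields at most $(1+\varepsilon)\kappa r$ times her rate. For large $\nu$, Lemma 3 bounds the profit by
$$(1+\varepsilon)r\big(\mathrm{Blk}(X)+\kappa\,\mathrm{Srv}(X)\big)\le(1+\varepsilon)^2rN.\qquad\square$$

**Proof of Theorem 2:** Take a large constant integer $a$ and let $b=\lfloor a\rho/\kappa\rfloor$. Use the profile with $L=b-a+1$, $w_L=a$, and all other $w_\ell=1$. Then $W_1=b$, so all costs are at most $1-1/\rho=\theta$. Moreover $S=1+H_b-H_a$, which tends to $1+\ln\frac\rho\kappa$ as $a$ grows. Apply Lemma 4 with a small enough $\varepsilon$.

If $\kappa=1$, each target has the same cost as its decoy, and the costs are ordered. If $\kappa=\rho$, then $L=1$ and the two costs are $0$ and $\theta$. $\square$

## 3 The No-Price-Ladder Model

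This section concerns Max-Buying with unconstrained prices. The floor $f_i$ is now the smallest positive budget for product $i$ itself.

### 3.1 Algorithms for Max-Buying with No-Price-Ladder

Under a ladder, small costs raise the threshold by about $\theta$. Without a ladder, they add only $O(\theta^2)$ to the ratio $\frac e{e-1}$. We modify the rounding algorithm of [1] by occasionally setting a product's price near its floor.

**Theorem 3** *For $\theta$-bounded costs with $\theta\le1/100$, profit in Max-Buying with No-Price-Ladder can be approximated in polynomial time within $\frac e{e-1}\cdot\frac1{1-2500\theta^2}$.*

**Proof:** In the following linear program, $p$ ranges over the positive budgets for product $i$, and $y_{ijp}$ exists only for $p\le b_{ij}$:
$$\max\sum_{i,j,p}p\,y_{ijp}\quad\text{subject to}\quad\sum_px_{ip}\le1,\qquad\sum_{i,p}y_{ijp}\le1,\qquad0\le y_{ijp}\le x_{ip}.$$
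Its value is at least the optimal revenue, and hence at least $OPT$.

Let $\zeta=2500\theta^2$ and $a_t=1800\theta^24^{-t}$, so that $\sum_{t\ge0}a_t<\zeta$. Price the products independently as follows, adding probabilities when two prices coincide.

- Give product $i$ price $p$ with probability $(1-\zeta)x_{ip}$.
- Give it price $2^tf_i$ with probability $a_t$, for each $t\ge0$ with $2^tf_i\le\max_jb_{ij}$.
- With the remaining positive probability, give it price $\infty$.

Fix a consumer $j$. An *option* $o$ is a product together with one of these prices that she can afford. It has a price $p_o$, a cost $c_o$, and a margin $r_o=p_o-c_o\ge(1-\theta)p_o$. Order the options by decreasing price, breaking ties by decreasing cost. She yields at least the margin of the first realized option.

Define $\lambda_o$ so that $1-e^{-\lambda_o}$ is the probability that $o$ is realized, given that no earlier option of the same product is. The expected profit from $j$ is at least $\Phi(\lambda)$, where
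$$\Phi(\mu)=\sum_or_o(1-e^{-\mu_o})\exp\Big(-\sum_{o'<o}\mu_{o'}\Big).$$
Options after $o$ have margins at most $p_o$, so differentiation gives
$$\frac{\partial\Phi}{\partial\mu_o}\ge p_o\exp\Big(-\sum_{o'\le o}\mu_{o'}\Big)\Big(\exp\Big(-\sum_{o'>o}\mu_{o'}\Big)-\theta\Big).\tag{2}$$
This is positive if the coordinates after $o$ sum to at most $2$. If all coordinates sum to at most $2$, it is at least $e^{-2}(e^{-2}-\theta)p_o\ge p_o/60$.

For $o=(i,p)$ let $y_o=(1-\zeta)y_{ijp}$, or $0$ if there is no such variable. Then $y\le\lambda$ and $\sum_oy_o\le1$. We have $1-e^{-u}\ge(1-1/e)u$ on $[0,1]$. Applying this at every price threshold, and bounding the cost terms separately, gives
$$\Phi(y)\ge(1-1/e)\sum_op_oy_o-\sum_oc_oy_o.\tag{3}$$

We now recover the last term. Let group $(i,t)$ contain the options of product $i$ with price in $[2^tf_i,2^{t+1}f_i)$, and let $Y$ be its total $y$-value. A nonempty group contains the price $2^tf_i$, so it is realized with some probability $\Pi\ge Y+a_t$. Its total $\lambda$-value is at least
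$$-\ln(1-\Pi)\ge Y+a_t+Y^2/2\ge Y+\sqrt{2a_t}\,Y=Y+60\theta2^{-t}Y.$$

We can therefore choose $\mu$ with $y\le\mu\le\lambda$ that exceeds $y$ by a total of exactly $60\theta2^{-t}Y$ in each group. Its coordinates sum to at most $1+60\theta\le2$. By (2), moving from $y$ to $\mu$ gains at least $\theta f_iY\ge c_iY$ from group $(i,t)$. Hence $\Phi(\mu)\ge\Phi(y)+\sum_oc_oy_o$.

Next raise the coordinates from $\mu$ to $\lambda$ one at a time, from first to last. The coordinates after the current one always sum to at most $2$, so $\Phi$ does not decrease. With (3), this gives $\Phi(\lambda)\ge(1-1/e)\sum_op_oy_o$.

Summing over consumers, the expected profit is at least $(1-1/e)(1-\zeta)OPT$. The expected margin of the first realized option can be computed exactly after fixing any subset of the prices. The method of conditional expectations therefore derandomizes the algorithm. $\square$

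For large costs, we combine revenue maximization with a proportional markup.

**Theorem 4** *For $\theta$-bounded costs, profit in Max-Buying with No-Price-Ladder can be approximated in polynomial time within $\ln\rho+5$.*

**Proof:** Fix any prices $P$. Call a profitable sale *high* if $P_i\ge2c_i$, and *low* otherwise. We return the better of two solutions, whose profits we call $A_1$ and $A_2$.

For the first, zero all budgets $b_{ij}<2c_i$ and run the $\frac e{e-1}$-approximation for revenue. Round each price up to a remaining positive budget for that product, or to $\infty$. Every price is now at least twice the cost, so restoring the budgets changes nothing and at least half the revenue is profit. The modified instance has optimal revenue at least that of the high sales. Their profit is thus at most $\frac{2e}{e-1}A_1<4A_1$.

For the second, use the prices $(1+\lambda)c_i$, with price $\infty$ when $c_i=0$. The best $\lambda>0$ is found by trying the values $b_{ij}/c_i-1$.

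For a low sale of $i$ to $j$, let $\mu_j=b_{ij}/c_i-1\ge1/\rho$. Its profit is at most $c_i\min(1,\mu_j)$. Under a markup $\lambda\le\mu_j$, consumer $j$ buys a product of cost at least $c_i$ and yields at least $\lambda c_i$. So the total cost $T(\lambda)$ of the low sales with $\mu_j\ge\lambda$ is at most $A_2/\lambda$. As in Theorem 1, the low sales earn at most $\int_0^1T(\lambda)\,d\lambda\le(1+\ln\rho)A_2$. $\square$

### 3.2 Negative Result for Large Costs

**Theorem 5** *For $\theta$-bounded costs, profit in Max-Buying with No-Price-Ladder has no polynomial-time approximation within $\ln\rho-3$ unless $P=NP$. For $\theta=5/6$ and any $\varepsilon>0$, it is NP-hard to approximate within $7/4-\varepsilon$.*

**Proof:** Take the items and consumers of Section 2.2, for any profile. We use the costs to impose the order that the ladder imposed before. Let
$$C_\ell=(1+\varepsilon)\sum_{\ell'>\ell}\frac1{W_{\ell'}}.$$
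Item $x$ of tier $\ell$ becomes one product of cost $C_\ell$. Every consumer for whom $x$ is good or bad has budget $C_\ell+1/W_\ell$ for it, and all other budgets are zero. For $\ell>1$ this budget is less than $C_{\ell-1}$.

In the Yes case, take $X$ from Lemma 3. Price its items at their budgets and all others at $\infty$. The profit is at least $\mathrm{Srv}(X)\ge(1-\varepsilon)SN$.

In the No case, take any prices. Let $X$ be the set of items priced above their cost and at most their budget. An item of $X$ is strictly more expensive than every item of $X$ in a higher tier. Hence a consumer who yields positive profit buys in the lowest tier in which $X$ contains one of her items, and she yields at most her rate. The profit is at most $\mathrm{Blk}(X)+\mathrm{Srv}(X)\le(1+\varepsilon)N$. The two cases are separated by the factor
$$S\,\frac{1-\varepsilon}{1+\varepsilon}.\tag{4}$$

Now choose $W_\ell=(L+1-\ell)^2$. A wanted product of tier $\ell$ has
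$$\frac{f_i}{f_i-c_i}=1+C_\ell W_\ell\le(1+\varepsilon)\frac{\pi^2}6L^2\le2L^2.$$
Also
$$S=\sum_{u=1}^L\frac{2u-1}{u^2}>2\ln(L+1)-\frac{\pi^2}6.$$
The first claim is vacuous for $\rho<2$. Otherwise take $L=\lfloor\sqrt{\rho/2}\rfloor$. The costs are then $\theta$-bounded and $S>\ln\rho-2.4$, so a small enough $\varepsilon$ proves the claim. For the second claim take $L=2$, which gives $S=7/4$ and $1+C_\ell W_\ell\le5+4\varepsilon<6$. $\square$

### 3.3 Negative Result for Small Costs

We now show that the quadratic term in Theorem 3 is necessary.

**Theorem 6** *There is an absolute constant $a>0$ with the following property. Assuming the UGC, for every $\theta\in(0,1)$ it is NP-hard to approximate profit in Max-Buying with No-Price-Ladder and $\theta$-bounded costs within $\frac e{e-1}+a\theta^2$.*

Raghavendra [12] proved the following for any finite family of bounded payoff functions over a finite domain. If some instance has basic SDP value at least $c$ and optimum at most $s$, then under the UGC it is NP-hard to distinguish optimum at least $c-\gamma$ from optimum at most $s+\gamma$, for every $\gamma>0$. We use a standard consequence, in the spirit of Austrin and Mossel [3].

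**Fact 2** *Fix finitely many weighted payoff functions over a finite domain, and a distribution $\mu$ on the domain. For each function, fix a pairwise independent distribution of its arguments with all marginals equal to $\mu$. Suppose that the weighted sum of the expected payoffs is at least $c$ under these distributions. Suppose also that it is at most $s$ whenever all arguments are drawn independently from one common distribution. Then under the UGC, for every $\gamma>0$, it is NP-hard to distinguish instances of the same total weight with optimum at least $c-\gamma$ from those with optimum at most $s+\gamma$.*

To derive this, spread each function's weight evenly over all tuples of distinct variables among $n$ variables. The optimum is at most $s+o(1)$. The indicator functions of the events "variable $v$ has value $b$", viewed as vectors in $L^2(\mu^n)$, agree with the given local distributions on pairs. They form an SDP solution of value at least $c$. The weights in the hard instances can be rounded to multiples of an inverse polynomial, with the error absorbed in $\gamma$.

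**Proof of Theorem 6:** Let $\phi(u)=1-e^{-u}$, and let
$$\Delta(u)=\phi(1)+(u-1)/e-\phi(u)$$
be the gap between $\phi$ and its tangent at $1$. This function is convex and nonnegative, and it vanishes only at $1$. Let $\Delta_0=\min\{\Delta(\frac{29}{30}),\Delta(\frac{31}{30})\}$.

Choose a rational $\eta\le\min(\theta/2,\Delta_0)$ that is at least half of this bound. Choose an even integer $q\in[500/\eta,502/\eta]$. Put $M=q^2$ and $k=q(q-1)$.

**The constraint problem.** Each variable represents two products: an A-product of cost $0$ and a B-product of cost $2\eta$. Its value is the pair of their *states*, which encode prices as follows.

| Product | State | Price range | Canonical price |
|---|---|---|---|
| A | *low* | $(0,1]$ | $1$ |
| B | *upper* | $(1,1+\eta]$ | $1+\eta$ |
| B | *lower* | $(0,1]$ | $1-1/M$ |
| A or B | $h\in\{1,\dots,k\}$ | $(M^h,M^{h+1}]$ | $M^{h+1}$ |
| A or B | *null* | all other prices | $\infty$ |

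There are three kinds of payoff function, each modeling a consumer.

- A *pure* consumer has weight $1$ and wants the A-products of $q$ variables, with budget $1$. The payoff is $1$ if one of them is low, and $0$ otherwise.

- A *mixed* consumer has weight $2$. She wants the A-products of $q/2$ variables with budget $1$, and the B-products of $q/2$ further variables with budget $1+\eta$. The payoff is $1-\eta$ if one of her B-products is upper. Failing that, it is $1$ if one of her A-products is low. Failing both, it is $1-2\eta$ if one of her B-products is lower, and $0$ otherwise.

- For each $h$ and each product type, a *high* consumer wants the products of that type of $q^2$ variables, with budget $M^{h+1}$. The payoff is $1$ if one of them is in state $h$, and $0$ otherwise. The weight is $2/q$ for type A and $1/q$ for type B.

The total weight is $3q$. The use of widely separated budgets extends the two-budget reduction in [1, Theorem 4].

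Given an instance of this constraint problem, create consumers for each constraint in proportion to its weight, dividing the weight of a high constraint by its budget $M^{h+1}$. As $M$ and $k$ are constants, polynomially many consumers suffice. The costs are $\theta$-bounded, since $2\eta\le\theta$ and all positive budgets are at least $1$.

Under any prices, the normalized profit from a constraint is at most its payoff plus $1/M$. Under canonical prices it is at least its payoff minus $1/M$. The optima of the two problems therefore differ by at most $3q/M=3/q$.

**The value $c$.** Under $\mu$, the two products of a variable are independent. The A-product is low with probability $1/q$, and the B-product is upper with probability $1/q$. Each product is in each state $h$ with probability $1/q^2$.

Consider a payoff function of arity $Q\in\{q,q^2\}$. Call an argument a *hit* if the product that the consumer wants from it has canonical price equal to her budget. Under $\mu$, this has probability $1/Q$. Choose the set of hits to be

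- one uniformly random position, with probability $1-1/Q$;
- all positions, with probability $1/Q^2$;
- empty otherwise.

Each position is a hit with probability $1/Q$, and each pair with probability $1/Q^2$. Now draw the arguments independently from $\mu$, each conditioned on whether it is a hit. They are pairwise independent with marginals $\mu$. Counting only outcomes with exactly one hit, we may take
$$c=3q-\eta-6/q.$$

**The value $s$.** Draw all arguments independently from an arbitrary common distribution. Let $\alpha/q$ be the probability that the A-product is low. Let $\beta/q$ be the probability that the B-product is upper or lower. We use the bound $0\le e^{-u}-(1-u/Q)^Q\le1/Q$ for $0\le u\le Q$.

The pure payoff has expectation at most $\phi(\alpha)+1/q$. The mixed payoff has expectation at most $\phi(\frac{\alpha+\beta}2)+4/q-\eta J$, where
$$J=\Pr[\text{some B is upper}]+2\Pr[\text{no A is low}]\cdot\Pr[\text{no B is upper and some B is lower}].$$

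The states $1,\dots,k$ of the A-product have total probability at most $1-\alpha/q$. By concavity, the average expected payoff of the high consumers of type A is at most
$$\phi\Big(\frac{q-\alpha}{q-1}\Big)+\frac1{q^2}\le\phi(1)-\frac{\alpha-1}{e(q-1)}+\frac1{q^2}.$$
Their total weight is $2(q-1)$. The same bound with $\beta$ holds for type B, whose total weight is $q-1$.

Add these bounds with their weights, and express $\phi(\alpha)$ and $\phi(\frac{\alpha+\beta}2)$ through $\Delta$. The linear terms cancel, and the sum is at most
$$3q\,\phi(1)+\frac{12}q-\Big[\Delta(\alpha)+2\Delta\Big(\frac{\alpha+\beta}2\Big)+2\eta J\Big].$$

If $\alpha$ or $\frac{\alpha+\beta}2$ differs from $1$ by more than $1/30$, the bracket is at least $\Delta_0\ge\eta$. Otherwise $\alpha\le31/30$ and $\beta\ge0.9$. In that case $\Pr[\text{no A is low}]\ge e^{-\alpha/2}-2/q>1/2$, and so
$$J\ge\Pr[\text{some B is upper or lower}]\ge1-e^{-0.45}>0.36.$$
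In both cases the bracket is at least $0.72\eta$. We may take $s=3q\,\phi(1)+12/q-0.72\eta$.

**The gap.** Apply Fact 2 with $\gamma=1/q$ and pass to the pricing instance. It is hard to distinguish normalized profit at least $c'$ from normalized profit at most $s'$, where
$$c'=3q-\eta-10/q,\qquad s'=3q\,\phi(1)-0.72\eta+16/q.$$
Since $\phi(1)<0.64$, we have $\phi(1)c'-s'\ge0.08\eta-23/q\ge0.03\eta$. As $s'\le3q$,
$$\frac{c'}{s'}\ge\frac e{e-1}+\frac{0.01\eta}q=\frac e{e-1}+\Omega(\theta^2).\qquad\square$$

## 4 General Bounds in the Number of Consumers

We now let costs come arbitrarily close to budgets. The single-price algorithm of [1, Theorem 7] becomes a single-markup algorithm. For ordered costs, and for Max-Buying without a ladder, its ratio is optimal including the leading constant.

**Theorem 7** *Consider Rank/Max-Buying with Price-Ladder and ordered costs, or Max-Buying with No-Price-Ladder and arbitrary costs. Profit can be approximated within $H_m$. For every $\varepsilon>0$, it is NP-hard to approximate within $(1-\varepsilon)\ln m$.*

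**Proof:** Let $M_j=\max\{0,\max_i(b_{ij}-c_i)\}$, and sort the consumers so that $M_1\ge\dots\ge M_m$. When $M_j>0$, the prices $c_i+M_j$ are feasible and earn at least $jM_j$. If $A$ is the best of these profits, then $OPT\le\sum_jM_j\le AH_m$.

For the lower bound, build a profile from the back. Let $w_L=1/\varepsilon$ and $w_\ell=\lfloor\varepsilon W_{\ell+1}\rfloor$, and stop adding tiers once $\varepsilon W_1\ge\nu^{7/\varepsilon}$. Each ratio $W_\ell/W_{\ell+1}$ lies in $[1+\varepsilon/2,1+\varepsilon]$. Thus $L=O(\log\nu)$ and $W_1$ is polynomial in $\nu$.

For large $\nu$ we have $N=O(\nu^6\log^2\nu)\le\varepsilon\nu^7$, and so $m=NW_1\le(\varepsilon W_1)^{1+\varepsilon}$. For $\ell<L$,
$$\frac{w_\ell}{W_\ell}\ge\frac1{1+\varepsilon}\cdot\frac{w_\ell}{W_{\ell+1}}\ge\frac1{1+\varepsilon}\ln\frac{W_\ell}{W_{\ell+1}}.$$
Summing gives
$$S\ge\frac{\ln(\varepsilon W_1)}{1+\varepsilon}\ge\frac{\ln m}{(1+\varepsilon)^2}.$$
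Use Lemma 4 with $\kappa=1$ for the ladder model and (4) for the other model, and rescale $\varepsilon$. $\square$

If the costs are not ordered, a single markup can violate the ladder, and no logarithmic guarantee is possible. The next proof adds targets and decoys to the independent set reduction of Aouad et al. [2].

**Theorem 8** *If $c_i<f_i$ for all $i$, profit in Rank/Max-Buying with Price-Ladder can be approximated within $m$. For every $\varepsilon>0$, it is NP-hard to approximate within $m^{1-\varepsilon}$, even with only two cost values.*

**Proof:** Apply Lemma 1, and choose a positive budget $b_{ij}$ that maximizes $b_{ij}-c_i$. Price the products before $i$ at $\infty$ and the rest at $b_{ij}$. No sale loses money, because $b_{ij}\ge f_{i'}>c_{i'}$ for all $i'\ge i$. Consumer $j$ alone yields at least $OPT/m$.

For the lower bound, take a graph on the vertices $1,\dots,m$ with independence number $\alpha$. For each vertex $v$ in order, append a target of cost $0$ and then a decoy of cost $1$. Let $B_v=1+(m+1-v)/m^2$. Consumer $v$ has budget $B_v$ for target $v$, and budget $B_u$ for the decoy of each neighbor $u<v$.

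Given an independent set, price both products of $v$ at $B_v$ if $v$ is in the set, and at $B_v+1/(2m^2)$ otherwise. Every member buys her target and no sale loses money, so $OPT\ge\alpha$.

Conversely, if consumer $u$ buys her target, the ladder makes decoy $u$ affordable to all later neighbors of $u$. The consumers who buy targets therefore form an independent set. All budgets are at most $1+1/m$, so $OPT\le\alpha+1\le2\alpha$. The claim follows because $\alpha$ is NP-hard to approximate within $m^{1-\varepsilon}$ for every $\varepsilon>0$ [14]. $\square$

## 5 Conclusion and Open Problems

For bounded costs under a price ladder, the revenue PTAS of Aggarwal et al., applied to suitably shifted budgets, gives the best possible ratio for profit unless $P=NP$. Without a ladder, we located the Max-Buying threshold up to an additive constant. For small costs, we found the order of its excess over $\frac e{e-1}$, assuming the UGC.

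Three questions remain. What is the exact No-Price-Ladder threshold as a function of $\theta$? Does Theorem 6 have a direct proof from Label Cover? Finally, our ladder lower bounds give each consumer many distinct budgets, whereas one budget per consumer is easy. How well can profit be approximated with two?

## References

[1] G. Aggarwal, T. Feder, R. Motwani, and A. Zhu. "Algorithms for Multi-Product Pricing." In *Proceedings of ICALP*, 2004.

[2] A. Aouad, V. Farias, R. Levi, and D. Segev. "The Approximability of Assortment Optimization Under Ranking Preferences." *Operations Research*, vol. 66, 2018.

[3] P. Austrin and E. Mossel. "Approximation Resistant Predicates from Pairwise Independence." *Computational Complexity*, vol. 18, 2009.

[4] G. Berbeglia and G. Joret. "Assortment Optimisation Under a General Discrete Choice Model: A Tight Analysis of Revenue-Ordered Assortments." *Algorithmica*, vol. 82, 2020. arXiv:1606.01371.

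[5] P. Briest and P. Krysta. "Buying Cheap is Expensive: Hardness of Non-Parametric Multi-Product Pricing." In *Proceedings of SODA*, 2007.

[6] P. Chalermsook, J. Chuzhoy, S. Kannan, and S. Khanna. "Improved Hardness Results for Profit Maximization Pricing Problems with Unlimited Supply." In *Proceedings of APPROX*, 2012.

[7] I. Dinur and D. Steurer. "Analytical Approach to Parallel Repetition." In *Proceedings of STOC*, 2014. Numbering follows arXiv:1305.1979.

[8] S. Khot. "On the Power of Unique 2-Prover 1-Round Games." In *Proceedings of STOC*, 2002.

[9] G. Kortsarz. "On the Hardness of Approximating Spanners." *Algorithmica*, vol. 30, 2001.

[10] D. Moshkovitz and R. Raz. "Two-Query PCP with Subconstant Error." *Journal of the ACM*, vol. 57, 2010.

[11] J.-C. Picard. "Maximal Closure of a Graph and Applications to Combinatorial Problems." *Management Science*, vol. 22, 1976.

[12] P. Raghavendra. "Optimal Algorithms and Inapproximability Results for Every CSP?" In *Proceedings of STOC*, 2008.

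[13] P. Rusmevichientong, B. Van Roy, and P. W. Glynn. "A Nonparametric Approach to Multiproduct Pricing." *Operations Research*, vol. 54, pp. 82–98, 2006.

[14] D. Zuckerman. "Linear Degree Extractors and the Inapproximability of Max Clique and Chromatic Number." *Theory of Computing*, vol. 3, 2007.

## A An Exact Algorithm for Price-Ladder with One Budget per Consumer

Rusmevichientong et al. [13] showed that revenue is supermodular under a ladder when each consumer has a single budget. This structure survives the addition of costs and leads to a minimum cut formulation.

**Theorem 9** *If all positive budgets of each consumer are equal, profit in Rank/Max-Buying with Price-Ladder can be maximized in polynomial time, for arbitrary costs.*

**Proof:** Apply Lemma 1, and let $v_1<\dots<v_q$ be the distinct positive budgets. Rounding prices up into $\{v_1,\dots,v_q,\infty\}$ preserves the ladder and all purchases. Encode such prices by the bits $u_{ia}=\mathbf 1[P_i>v_a]$. The valid encodings are exactly those with $u_{ia}\ge u_{i+1,a}$ and $u_{ia}\ge u_{i,a+1}$.

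Consider a consumer with budget $v_a$ for the products $i_1<\dots<i_s$. Put $Y_0=1$, $Y_h=u_{i_ha}$, and
$$M_h=\min(P_{i_h},v_a)=v_1+\sum_{a'<a}(v_{a'+1}-v_{a'})\,u_{i_ha'}.$$
She buys $i_h$ exactly when $Y_{h-1}-Y_h=1$. Since $Y_hM_h=v_aY_h$, she yields
$$\sum_{h=1}^s\big(Y_{h-1}M_h-v_aY_h-(Y_{h-1}-Y_h)c_{i_h}\big).$$

The total profit is thus a quadratic polynomial in the bits, and its quadratic coefficients are nonnegative. Replace each quadratic monomial by a new bit that is constrained to be at most each of its two factors. This leaves the maximum unchanged. The objective is now linear, and every constraint has the form $u\le u'$. This is a maximum-weight closure problem, which one minimum cut solves [11]. $\square$
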